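# The Computational Complexity of Partial Update LMS Algorithms on a Tapped Delay Line

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial update LMS algorithms change only $N/P$ of their $N$ coefficients per iteration in order to save computation. We determine what this costs on a tapped delay line when every implementation is allowed, provided that it delivers each error sample without delay. We consider all schedules of $N/P$ coefficients per iteration that are independent of the data, with arbitrary dependence over time. We require only robustness, at a step size $\mu\le 1/N$ and for inputs bounded by one. This means a finite energy gain from nonanticipating noise, and a transient error energy within a factor $\gamma P$ of the bound for LMS.

Every implementation of every such algorithm needs on average $\Omega(\min\{P,\sqrt{N/\gamma}\})$ operations per iteration. The bound is unconditional, and it also holds for the gate count of circuits with inverse-polynomial accuracy. In exact arithmetic it is attained within a factor $O(\log^2N)$, for $\gamma=1$ by the Stochastic Partial Update LMS algorithm with contiguous blocks. Full-update LMS needs only $O(\log^2N)$ operations in the same model, so for fixed $\gamma$ and $P\gg\log^2N$ robust partial updating increases the complexity. We also show that Max Partial Update LMS has complexity $\sqrt N$, up to logarithmic factors, for each fixed $P\ge2$.

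**Keywords:** partial update LMS, stochastic updates, tapped delay line, $H^\infty$ robustness, complexity lower bounds.

## 1 Introduction

Echo cancellers and equalizers use long adaptive filters, and partial updating is a standard way of making them cheaper [1]. The Sequential LMS algorithm cycles through $P$ subsets of the coefficients [2]. The Max Partial Update LMS algorithm (Max PU-LMS) updates the coefficients whose input samples are largest [3]. Godavarti and Hero [4] exhibited signals on which the periodic and sequential schedules fail. They proposed the Stochastic Partial Update LMS algorithm (SPU-LMS), which draws the subset at random and converges under the same excitation condition as LMS. Their aim was an algorithm that keeps the guarantees of LMS and needs less computation.

The saving in this literature is measured on the direct implementation, where $2N$ multiplications become $N+N/P$. On a delay line, however, the direct implementation is not the best one. Benesty and Duhamel [5] computed the exact LMS errors with fewer operations by block processing, and Slock and Maouche [6] did the same for least squares. A fair comparison must allow such methods on both sides, and it therefore requires a lower bound over all implementations.

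We know of no such bound for partial update algorithms. Online convolution has a logarithmic lower bound [7]. Dynamic regression with unstructured regressors has lower bounds that depend on a complexity conjecture [8]. The closest result is the $\Omega(\sqrt N)$ bound of Frandsen, Hansen and Miltersen for dynamic convolution [9]. There an adversary chooses which entries are changed and which are read. In an adaptive filter the outputs are read in time order and the designer chooses the entries to change, and some choices are very cheap. We show that robustness excludes all of the cheap choices.

Our results, all for real signals on a delay line, are these.

- Every robust data-independent schedule with $N/P$ updates per iteration costs $\Omega(\min\{P,\sqrt{N/\gamma}\})$ operations per iteration. Here $\gamma$ measures its slowdown relative to SPU-LMS. No stationarity or independence over time is assumed.
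- This is the optimal trade-off, up to $O(\log^2N)$, for all $N$, $P$ and $\gamma\ge1$. In particular, SPU-LMS with contiguous blocks is nearly optimal among these schedules at $\gamma=1$. Its complexity is $\min\{P,\sqrt N\}$ up to logarithms, which increases with $P$.
- Max PU-LMS with $P\ge2$ has complexity between $\Omega(\sqrt{N/P})$ and $O(\sqrt N\log^2N)$.

Section 2 defines robustness and complexity. Section 3 treats data-independent schedules and Section 4 treats Max PU-LMS. Section 5 gives examples showing the role of the hypotheses, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Partial Update LMS on a Delay Line

Let $N\ge2$, let $P$ divide $N$, and put $M=N/P$. The regressor is $X_k=[x_k,\dots,x_{k-N+1}]^\top$, with $x_k=0$ for $k<0$. The taps are numbered $0,\dots,N-1$. At iteration $k$ a set $S_k$ of taps is updated:

$$
y_k=W_k^\top X_k,\qquad e_k=d_k-y_k,\qquad w_{k+1,j}=w_{k,j}+\mu e_k\chi_{k,j}x_{k-j}. \tag{1}
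$$

Here $\chi_k$ is the indicator vector of $S_k$ and $W_0=0$. Throughout, $|x_k|\le1$ and $0<\mu\le1/N$.

A *schedule* is a random sequence $(S_k)$ generated without reference to the signals. Its law is otherwise arbitrary, and it may be deterministic. SPU-LMS draws each $S_k$ independently and uniformly from a fixed partition into $P$ sets of size $M$. We write

$$
\mathcal F_k=\sigma(S_0,\dots,S_{k-1}),\qquad p_k=E[\chi_k\mid\mathcal F_k].
$$

### 2.1 Robustness

Let $d_k=W_{opt}^\top X_k+n_k$ and $\varepsilon_k=y_k-W_{opt}^\top X_k$. The noise is *nonanticipating* if each $n_k$ is $\mathcal F_k$-measurable.

**Definition.** Let $\gamma\ge1$. A schedule is *$\gamma$-robust* if there is a $\kappa<\infty$ such that

$$
E\sum_{k<T}\varepsilon_k^2\le\frac{\gamma P}{\mu}\|W_{opt}\|^2+\kappa\,E\sum_{k<T}n_k^2 \tag{2}
$$

for all $T$, all $W_{opt}$, all deterministic inputs and all nonanticipating noise sequences.

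With $P=\gamma=\kappa=1$, (2) is the $H^\infty$ bound for LMS [10]. Nonanticipating disturbances are the standard class in stochastic $H^\infty$ theory [11]. The case for energy bounds as the stability criterion for adaptive filters is made in [12]. The constant $\kappa$ may depend on all the parameters, and it does not enter our bounds.

**Proposition 1** *If the $S_k$ are i.i.d. and $\pi_j=\Pr(j\in S_k)\ge1/(\gamma P)$ for all $j$, then the schedule is $\gamma$-robust with $\kappa=1$. In particular, SPU-LMS is $1$-robust.*

*Proof:* We use a weighted form of the energy argument of [4] and [10]. Let $\mathcal L_k=\sum_j(w_{k,j}-w_{opt,j})^2/(\mu\pi_j)$. Since $e_k=n_k-\varepsilon_k$ and $\mu\|X_k\|^2\le1$,

$$
E[\mathcal L_{k+1}-\mathcal L_k\mid\mathcal F_k]=2e_k\varepsilon_k+\mu\|X_k\|^2e_k^2\le n_k^2-\varepsilon_k^2 .
$$

Summing over $k$ gives (2). □

### 2.2 Complexity

A *program* for horizon $T$ receives $(x_k,d_k)\in[-1,1]^2$ at iteration $k$. It must output $e_k$ before it receives the next pair. It need not store or output the weights.

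An *operation* is an addition, subtraction, multiplication, division, comparison or output. Its operands, at most two, are inputs, real constants or earlier results. The program may branch on comparisons, and its memory is unlimited. Its *count* is the largest total number of operations that it performs on any input.

We allow a separate program for each realization of the schedule. Thus the program knows all selections in advance and pays nothing to generate them. Let $c_T$ be the least count of a correct program for the given realization. The *complexity* of the schedule is

$$
\mathcal C=\liminf_{T\to\infty}\frac{E[c_T]}{T}.
$$

We also define a finite-precision complexity $\mathcal C_{\rm bit}$. Let $\eta$ be the power of two with $1/(24N^4)<\eta\le1/(12N^4)$. The inputs are multiples of $\eta$, and each $e_k$ is required only to within $\mu/(100N^4)$. A program is now a Boolean circuit with gates of at most two inputs, each gate assigned causally to an iteration. Its count is the number of gates, including output gates.

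## 3 Analysis: Data-Independent Schedules

**Theorem 1** *Consider any $\gamma$-robust schedule.*

*(a) If $|S_k|=M$ for all $k$, then*

$$
\mathcal C\ge\frac1{144}\min\left\{P,\sqrt{N/\gamma}\right\}.
$$

*(b) If only $|S_k|\le M$ for all $k$, then $\mathcal C\ge\min\{P,\sqrt N\}/(4000\gamma)$.*

*Both bounds also hold for $\mathcal C_{\rm bit}$.*

**Theorem 2** *For every $\gamma\ge1$ there is a $\gamma$-robust schedule with $|S_k|=M$ and*

$$
\mathcal C=O\left(\left(1+\min\left\{P,\sqrt{N/\gamma}\right\}\right)\log^2N\right).
$$

*The implied constant is absolute, and the program needs no advance knowledge of the selections. For $\gamma=1$ the schedule is SPU-LMS with contiguous blocks.*

Every iteration has an output, so $\mathcal C\ge1$. Theorems 1(a) and 2 therefore agree within $O(\log^2N)$ over the whole parameter range. The case $P=1$ of Theorem 2 is LMS, which gives the following.

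**Corollary 1** *The complexity of any $\gamma$-robust schedule with $|S_k|\le N/P$ is at least $c\min\{P,\sqrt N\}/(\gamma\log^2N)$ times that of full-update LMS, where $c>0$ is an absolute constant.*

### 3.1 Lower Bound

We first bound the work in a time window by the rank of a selection matrix. We then show that robustness forces this rank to be large.

Let $A_t=\{t-j:j\in S_t\}$ be the set of time indices of the input samples used in update $t$. For $a\ge N$ and $K\ge1$, let $\rho(a,K)$ be the largest rank of a matrix

$$
\big[\mathbf 1(s_c\in A_t)\big]_{a\le t<a+K,\ c},
$$

where the integers $s_1,s_2,\dots$ are at mutual distance greater than $2K$.

**Lemma 1** *Fix $S_0,\dots,S_{T-1}$. Suppose a program of finite count computes the errors of (1) on a nonempty open set of inputs. Then there is an input in that set on which, whenever $N\le a\le T-2K$, the program performs at least $K\rho(a,K)/2$ operations during iterations $a,\dots,a+2K-1$. For $K\le N$, a correct finite-precision circuit has at least that many gates in these iterations.*

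*Proof:* See Appendix A.

For $\theta>0$ put

$$
D_t(\theta)=E\sum_j\min\{p_{t,j},\theta\},\qquad \bar D(\theta)=\liminf_{T\to\infty}\frac1T\sum_{t<T}D_t(\theta).
$$

These quantities are large when the next selection, given the past, is spread over many taps.

**Lemma 2** *If $|S_t|\le M$ for all $t$, then*

$$
E\rho(a,K)\ge\frac{\sum_{t=a}^{a+K-1}D_t(\theta)}{M+\theta K(M+4K+1)}.
$$

*Proof:* We choose pairs $(t_c,s_c)$ while scanning $t=a,\dots,a+K-1$. Let $Z_t$ be the union of the sets $A_{t_c}\cup[s_c-2K,s_c+2K]$ over the pairs chosen before time $t$. If $A_t\setminus Z_t$ is nonempty, choose $t$ together with the least element of that set.

Let $r$ be the final number of pairs. The $s_c$ are more than $2K$ apart, and $[\mathbf 1(s_{c'}\in A_{t_c})]$ is triangular with unit diagonal. Hence $\rho(a,K)\ge r$.

The set $Z_t$ is $\mathcal F_t$-measurable, and the indicator of a choice at time $t$ is at least $|A_t\setminus Z_t|/M$. Thus

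$$
M\Pr(\text{choice at }t\mid\mathcal F_t)\ge\sum_{j:\,t-j\notin Z_t}p_{t,j}\ge\sum_j\min\{p_{t,j},\theta\}-\theta|Z_t|.
$$

Now use $|Z_t|\le r(M+4K+1)$, take expectations, sum over $t$, and solve for $E[r]$. □

Call random variables $\xi_t$, $N\le t<T$, *negligible* if $T^{-1}\sum_tE|\xi_t|\to0$ as $T\to\infty$. They may depend on $T$, and all other parameters are held fixed. Let $\phi_t=E[\,|S_t|\mid\mathcal F_t]$.

**Lemma 3** *Let a schedule with $|S_t|\le M$ be $\gamma$-robust. For each $T$ there are nonnegative $\mathcal F_t$-measurable vectors $Q_t$, with entries summing to at most one, such that $\|p_{t+h}-\phi_{t+h}Q_t\|$ is negligible for every fixed $h\ge0$.*

**Lemma 4** *Under the same hypotheses, $\bar D(4/P)\ge M/(20\gamma)$. If $|S_t|=M$ for all $t$, then also $\bar D(\theta)\ge\theta N/2$ for $\theta=1/(8\gamma P)$.*

*Proofs:* See Appendix B.

Lemma 3 says that the relative selection probabilities can change only slowly, since otherwise weak noise could drive the weights far along directions that the input does not excite. Lemma 4 adds that these probabilities cannot neglect most of the taps, since the filter would then learn too slowly.

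*Proof of Theorem 1:* Each iteration lies in at most $2K$ of the windows of Lemma 1. Hence $c_T\ge\frac14\sum_{a=N}^{T-2K}\rho(a,K)$, and Lemma 2 gives

$$
\mathcal C\ge\frac{K\bar D(\theta)}{4\,[M+\theta K(M+4K+1)]}. \tag{3}
$$

For (a), take $\theta=1/(8\gamma P)$ and $K=\lceil\sqrt{2\gamma N}\rceil$. By Lemma 4,

$$
\mathcal C\ge\frac18\left(\frac1P+\frac{8\gamma}K+\frac{4K+1}N\right)^{-1}\ge\frac18\left(\frac1P+17\sqrt{\frac\gamma N}\right)^{-1},
$$

which implies (a).

For (b), take $\theta=4/P$ and $K=\lfloor\min\{P,\sqrt N\}\rfloor$. Then

$$
\frac{\theta K(M+4K+1)}M=\frac{4K}P+\frac{4K(4K+1)}N\le24 .
$$

So (3) and Lemma 4 give $\mathcal C\ge K/(2000\gamma)$, which implies (b).

The same proof applies to $\mathcal C_{\rm bit}$ when $K\le N$. The case $K>N$ occurs only in (a), with $\gamma>N/2$. The claimed bound is then less than one and holds trivially. □

### 3.2 Upper Bound

We need a fast routine for a contiguous block. It is assembled from known techniques: the accumulation of polynomial transition matrices [6], superfast doubling [13], and online multiplication [14].

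**Lemma 5** *Let a filter occupy $\ell\le N$ consecutive taps, with arbitrary weights at some starting time. Let all these taps be updated by $w_{k+1,j}=w_{k,j}+\alpha_kx_{k-j}$, where the scalar $\alpha_k$ is supplied after output $k$. Then $K$ successive outputs can be produced without delay in $O((K+\ell)\log^2N)$ operations.*

*Proof:* See Appendix C. A fixed filter is the case $\alpha_k=0$.

*Proof of Theorem 2:* Divide the taps into $P$ contiguous blocks. Independently at each iteration, choose a uniformly random block with probability $1/\gamma$, and choose the first block otherwise. By Proposition 1 this schedule is $\gamma$-robust.

One implementation applies Lemma 5 to each block, with $\alpha_k=\mu e_k$ when that block is selected and $\alpha_k=0$ otherwise. It adds the $P$ outputs, and costs $O(P\log^2N)$ per iteration.

Suppose now that $P>\sqrt{N/\gamma}$. Put $K=\min\{N,\lceil\sqrt{\gamma N}\rceil\}$, so that $M\le K$. Treat the first block as before. For the other blocks, divide time into epochs of $K$ iterations.

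Their weights at the start of an epoch form a fixed filter, whose outputs during the epoch cost $O(N\log^2N)$. Each update of one of these blocks is treated as a further fixed filter on $M$ consecutive taps. Forming it, running it to the end of the epoch, and then adding it to the stored weights costs $O(K\log^2N)$. The expected number of such updates in an epoch is at most $K/\gamma$. The expected cost per iteration is therefore

$$
O\big((1+N/K+K/\gamma)\log^2N\big)=O\big((1+\sqrt{N/\gamma})\log^2N\big).\qquad\square
$$

## 4 Analysis of Max PU-LMS

In Max PU-LMS, $S_k$ consists of the $M$ taps with the largest $|x_{k-j}|$. Ties are resolved in favor of the more recent sample. The selection depends on the data, so Theorem 1 does not apply. It is, however, constant on open sets of inputs, which is all that Lemma 1 needs. We define $\mathcal C$ as in Section 2.2, with one program for all inputs.

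**Theorem 3** *For $P\ge2$, the complexity of Max PU-LMS satisfies*

$$
\frac{\sqrt{N/P}-4}{128}\le\mathcal C=O(\sqrt N\log^2N).
$$

*Proof:* See Appendix D.

## 5 Discussion and Examples

The table compares the usual multiplication counts with the complexities found above.

| Algorithm | Direct count | Lower bound | Upper bound |
|---|---|---|---|
| LMS | $2N$ | – | $O(\log^2N)$ |
| SPU-LMS, contiguous blocks | $N+N/P$ | $\Omega(\min\{P,\sqrt N\})$ | $O(\min\{P,\sqrt N\}\log^2N)$ |
| Max PU-LMS, fixed $P\ge2$ | $N+N/P$ | $\Omega(\sqrt N)$ | $O(\sqrt N\log^2N)$ |

**Example 1:** In [4] it is suggested that $S_k$ could be drawn from all subsets of size $M$. With independent uniform draws this schedule is $1$-robust by Proposition 1, as is SPU-LMS with any partition. By Theorems 1 and 2, none of these choices improves on contiguous blocks by more than $O(\log^2N)$.

**Example 2:** Robustness cannot be dropped from Theorem 1. Cycle through the contiguous blocks, holding each for $N$ iterations. During each holding period the filter is a fixed filter plus an increment on one block. Lemma 5 applies to both, and one FFT correlation recovers the increment at the end of the period. Thus $\mathcal C=O(\log^2N)$ for every $P$.

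For $P\ge3$, however, no deterministic schedule with $|S_k|=M$ is $\gamma$-robust for any $\gamma$. Such a schedule has $D_t(\theta)=\theta M$ for $\theta\le1$, contrary to Lemma 4.

**Example 3:** The limit on $|S_k|$ cannot be replaced by a limit on its mean. Update all taps with probability $1/P$ and none otherwise, independently over time. This schedule is $1$-robust by Proposition 1, and it has $\mathcal C=O(\log^2N)$ by Lemma 5. The cost in Theorem 1 therefore comes from dividing the updates among subsets of the taps.

These comparisons are asymptotic. Our constants do not decide between implementations for short filters, nor does Theorem 1 for small $P$. The upper bounds are time averages in exact arithmetic, and they do not supply the weight vector at every iteration. The results do not cover antenna arrays, where reading a snapshot already takes $N$ operations.

## 6 Conclusion

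We have determined, up to $O(\log^2N)$, the least complexity of a $\gamma$-robust LMS algorithm that updates $N/P$ taps of a delay line according to a data-independent schedule. It is $1+\min\{P,\sqrt{N/\gamma}\}$. At $\gamma=1$, SPU-LMS with contiguous blocks is essentially the best such algorithm. For fixed $\gamma$ and $P\gg\log^2N$, every one of them is more expensive than LMS.

Two questions remain open. The proof of Lemma 3 uses noise that depends on past selections, and we do not know whether Theorem 1 holds when (2) is assumed only for deterministic noise. We also do not know whether some data-dependent rule can be both robust and as cheap as LMS. Theorem 3 shows that, for fixed $P\ge2$, Max PU-LMS is not such a rule.

# APPENDICES

## A Proof of Lemma 1

The argument counts degrees of freedom, in the manner of the classical bounds for computation with preprocessing [15] and of [9].

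Let $I=\{a,\dots,a+2K-1\}$. Define a strictly lower triangular matrix $\Gamma(x)$, indexed by $I$, by

$$
\Gamma_{t+\tau,t}=\sum_{s\in A_t}x_sx_{s+\tau},\qquad\tau\ge1. \tag{4}
$$

Iterating (1) gives

$$
e_k=d_k-W_a^\top X_k-\mu\sum_{a\le t<k}\Gamma_{k,t}e_t,\qquad k\in I. \tag{5}
$$

Since $W_a$ does not depend on $d_I$, we have $\partial e_I/\partial d_I=(\mathrm{Id}+\mu\Gamma(x))^{-1}$.

Write $\rho=\rho(a,K)$. Choose $s_1,\dots,s_\rho$, more than $2K$ apart, such that the $K\times\rho$ matrix $B=[\mathbf 1(s_c\in A_t)]$ has rank $\rho$. Each column of $B$ is nonzero, so $0\le s_c<a+K$.

**Arithmetic programs.** The program has finitely many execution paths, each followed on a semialgebraic set of inputs. One of them is therefore followed throughout an open box inside the given open set. We use this path for all windows.

Suppose it has $g$ operations during $I$. Consider the operands of these operations that are neither entries of $d_I$ nor results obtained during $I$. They form a vector $v$ with at most $2g$ entries. By causality, $v$ is a rational function of $x$ and $(d_k)_{k<a}$ alone. Moreover $e_I=F(v,d_I)$, where $F$ is rational and is smooth near every point reached from the box.

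Differentiate with respect to $d_I$, and then fix $d$ in the box. We obtain

$$
(\mathrm{Id}+\mu\Gamma(x))^{-1}=\frac{\partial F}{\partial d_I}(v(x),d_I).
$$

Thus $\Gamma(x)$ is a smooth function of $v(x)$, and the Jacobian of $x\mapsto\Gamma(x)$ has rank at most $2g$ on an open set. Its minors are polynomials in $x$, so the rank is at most $2g$ at every $x$.

Evaluate the Jacobian at the signal that equals one at $s_1,\dots,s_\rho$ and zero elsewhere. For $a\le t<a+K$ and $1\le\tau,\tau'\le K$, put $s=s_c+\tau'$. Then

$$
\frac{\partial\Gamma_{t+\tau,t}}{\partial x_s}=\mathbf 1(s\in A_t)\,x_{s+\tau}+\mathbf 1(s-\tau\in A_t)\,x_{s-\tau}=B_{t,c}\,\mathbf 1(\tau=\tau'),
$$

where the last equality uses the separation of the $s_c$. The Jacobian therefore has a block diagonal submatrix made of $K$ copies of $B$. Hence $2g\ge K\rho$.

**Finite-precision circuits.** Let $K\le N$. For $b\in\{0,1\}^{\rho\times K}$, set $x_{s_c}=1$ and $x_{s_c+\tau}=\eta b_{c,\tau}$ for $1\le\tau\le K$. Set all other samples to zero. By (4) and the separation, for $a\le t<a+K$ and $1\le\tau\le K$,

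$$
|\Gamma_{t+\tau,t}-\eta(Bb)_{t,\tau}|\le N\eta^2.
$$

Every entry of $\Gamma$ with lag at most $K$ has magnitude at most $N\eta$. The principal submatrix on $\{t,\dots,t+K\}$ therefore has absolute row sums at most $N^2\eta\le1/2$.

Let $d$ be the unit impulse at $t$. The Neumann series applied to (5) gives

$$
|e_{t+\tau}+\mu\eta(Bb)_{t,\tau}|\le\mu N\eta^2+2\mu^2N^4\eta^2\le\mu\eta/4.
$$

The permitted output error is less than $\mu\eta/4$. Rounding therefore recovers the integer $(Bb)_{t,\tau}$ from the output.

The $g$ gates assigned to $I$ read at most $2g$ outside wires other than the bits of $d_I$. The values on these wires are the same for all $K$ choices of the impulse. They consequently determine $Bb$, and hence $b$. There are $2^{K\rho}$ choices of $b$, so $2g\ge K\rho$. □

## B Proofs of Lemmas 3 and 4

*Proof of Lemma 3:* We exploit drift in unexcited directions, a phenomenon studied for LMS in [16]. Fix $T>N$ and define, backward in time,

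$$
q_T=0,\qquad q_t=\mu\chi_t+(1-\mu|S_t|)\,q_{t+1}. \tag{6}
$$

Each $q_t$ is nonnegative, with entries summing to at most one. Put

$$
Q_t=E[q_t\mid\mathcal F_t],\qquad\Delta_t=E[q_t-q_{t+1}\mid\mathcal F_t]=Q_t-E[Q_{t+1}\mid\mathcal F_t].
$$

Fix a tap $j$. Take $W_{opt}=0$, and let $x_t=1$ for $0\le t\le T$ and $x_t=0$ afterwards. Take $n_t=\Delta_{t,j}$ for $N\le t<T$ and $n_t=0$ otherwise. This noise is nonanticipating, and its energy is $U=\sum_{t=N}^{T-1}E\Delta_{t,j}^2$.

Let $\mathbf 1$ denote the all-ones vector. We have $W_N=0$ and

$$
W_{t+1}=(\mathrm{Id}-\mu\chi_t\mathbf 1^\top)W_t+\mu\chi_tn_t,\qquad N\le t<T.
$$

By (6) and backward induction, the transition matrix from time $t$ to time $T$ is $\mathrm{Id}-q_t\mathbf 1^\top$. Also $(\mathrm{Id}-q_{t+1}\mathbf 1^\top)\mu\chi_t=q_t-q_{t+1}$. It follows that

$$
W_T=\sum_{t=N}^{T-1}n_t(q_t-q_{t+1}),\qquad E\,w_{T,j}=U. \tag{7}
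$$

This drift appears at the output when the input is switched off. For $0\le i\le N$, the vector $X_{T+i}$ is the indicator of the taps numbered $i$ or higher. From time $T$ on we have $e_k=-y_k$, so

$$
\|W_{T+i}-W_T\|_1\le\sum_{l<i}|y_{T+l}|.
$$

Hence $|W_T^\top X_{T+i}|\le Y$ for $0\le i\le N$, where $Y=\sum_{l<N}|y_{T+l}|$. Since $w_{T,j}=W_T^\top(X_{T+j}-X_{T+j+1})$, we get $|w_{T,j}|\le2Y$. By (7), the Cauchy–Schwarz inequality and (2),

$$
U^2\le4N\sum_{l<N}Ey_{T+l}^2\le4N\kappa U.
$$

Thus $U\le4N\kappa$. Summing over $j$ gives $\sum_tE\|\Delta_t\|^2\le4N^2\kappa$. Therefore $\sum_tE\|\Delta_t\|=O(\sqrt T)$, and $\|\Delta_t\|$ is negligible.

Next,

$$
E\|Q_{t+1}-Q_t\|^2=E\|Q_{t+1}\|^2-E\|Q_t\|^2+2E[Q_t^\top\Delta_t].
$$

Since $\|Q_t\|\le1$, the sum of the right side over $t$ is $O(\sqrt T)$. So $\|Q_{t+1}-Q_t\|$ is negligible.

Finally, $|S_t|$ is $\mathcal F_{t+1}$-measurable. Conditioning (6) on $\mathcal F_t$ therefore gives

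$$
p_t-\phi_tQ_t=\Delta_t/\mu+E\big[\,|S_t|(Q_{t+1}-Q_t)\mid\mathcal F_t\big].
$$

This proves the case $h=0$. The general case follows because $\phi_{t+h}\le M$ and $\|Q_{t+h}-Q_t\|$ is negligible. The last $h$ values of $t$ contribute only a bounded amount. □

*Proof of Lemma 4:* Put $L=\lceil4\gamma P/\mu\rceil$. Fix $a\ge N$ and a tap $j$. Let $W_{opt}$ be the $j$th unit vector, and let the noise be zero. Let $x$ equal one at the times $a-j+mN$, $0\le m<L$, and zero elsewhere.

Every regressor is then zero or a unit vector, and tap $j$ is excited exactly at the times $a+mN$. Hence

$$
\varepsilon_{a+mN}^2=(1-\mu)^{2H_m}\ge1-2\mu H_m,\qquad H_m=\sum_{l<m}\chi_{a+lN,j}.
$$

By (2), the expected sum of these squared errors is at most $\gamma P/\mu\le L/4$. Restricting the expectation to any event $\mathcal B\in\mathcal F_a$ gives

$$
\frac L4\ge L\Pr(\mathcal B)-2\mu\sum_{m<L}\sum_{l<m}E[\mathbf 1_{\mathcal B}\,p_{a+lN,j}]. \tag{8}
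$$

Below, $o_a$ denotes quantities that are negligible as sequences in $a$.

Suppose first that $|S_t|=M$ for all $t$. Then $\phi_t=M$, so $\|p_{a+lN}-p_a\|$ is negligible by Lemma 3. Take $\theta=1/(8\gamma P)$ and $\mathcal B=\{p_{a,j}<\theta\}$. Since $\mu\theta(L-1)\le1/2$, (8) gives

$$
\frac14\ge\Pr(\mathcal B)\big(1-\mu\theta(L-1)\big)-o_a\ge\frac12\Pr(\mathcal B)-o_a .
$$

Thus $\Pr(p_{a,j}\ge\theta)\ge1/2-o_a$. Summing over $j$ and averaging over $a$ gives $\bar D(\theta)\ge\theta N/2$.

In the general case take $\mathcal B=\mathcal B_j=\{Q_{a,j}\le4/N\}$. At least $3N/4$ of these events occur at every sample point. On $\mathcal B_j$ we have $\phi_{a+lN}Q_{a,j}\le4/P$. By Lemma 3,

$$
E[\mathbf 1_{\mathcal B_j}p_{a+lN,j}]\le E\min\{p_{a+lN,j},4/P\}+o_a.
$$

Extend the inner sum in (8) to all $l<L$, divide by $L$, and sum over $j$. This yields

$$
2\mu\sum_{l<L}D_{a+lN}(4/P)\ge N/2-o_a.
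$$

Averaging over $a$ and using $\mu L\le5\gamma P$ gives $\bar D(4/P)\ge N/(4\mu L)\ge M/(20\gamma)$. □

## C Proof of Lemma 5

After delaying the input, we may assume that the taps are $0,\dots,\ell-1$. Identify vectors with polynomials in $z$, and let $x(z)=\sum_tx_tz^t$. The output $y_k$ is the coefficient of $z^k$ in $W_k(z)x(z)$, and

$$
X_k(z)=zX_{k-1}(z)+x_k-x_{k-\ell}z^\ell,\qquad W_{k+1}(z)=W_k(z)+\alpha_kX_k(z).
$$

Thus $G_k=[W_k,X_{k-1},1,z^\ell]^\top$ satisfies $G_{k+1}=\Theta_kG_k$. Here $\Theta_k$ is a $4\times4$ polynomial matrix of degree at most one, formed in $O(1)$ operations from $\alpha_k$, $x_k$ and $x_{k-\ell}$.

Write $x_{<a}=\sum_{t<a}x_tz^t$. We define a procedure for an interval $[a,a+n)$, where $n$ is a power of two. It is given $g=G_a\bmod z^n$ and the list $h$ of coefficients $a,\dots,a+n-1$ of $G_ax_{<a}$. It produces the outputs of the interval on time and returns $\Phi=\Theta_{a+n-1}\cdots\Theta_a$.

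If $n=1$, it outputs the first entry of $h+gx_a$, receives $\alpha_a$, and returns $\Theta_a$. Otherwise it sets $b=a+n/2$ and proceeds as follows.

1. Call the procedure on $[a,b)$ with $g$ and $h$ truncated, obtaining $\Phi_1$.
2. Add to $h$ the corresponding coefficients of $g\sum_{a\le t<b}x_tz^t$. This gives coefficients $a,\dots,a+n-1$ of $G_ax_{<b}$.
3. Multiply by $\Phi_1$ to obtain coefficients $b,\dots,a+n-1$ of $G_bx_{<b}$. No coefficient below $a$ is needed, because $\deg\Phi_1\le n/2$.
4. Call the procedure on $[b,a+n)$ with this list and $\Phi_1g\bmod z^{n/2}$, obtaining $\Phi_2$. Return $\Phi_2\Phi_1$.

Each step uses only data already received. Outside the two calls there are $O(1)$ products of polynomials with $O(n)$ coefficients, each costing $O(n\log n)$ by the FFT. The total cost is $O(n\log^2(2n))$.

Take $\ell\le n<2\ell$ and apply the procedure to consecutive intervals. Between intervals, $G_{a+n}=\Phi G_a$ and the next list $h$ take $O(1)$ further products, since $\deg G_k\le\ell$. The first list is formed in the same way. In all, $\lceil K/n\rceil$ intervals are needed. □

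## D Proof of Theorem 3

**Lower bound.** We may assume $M\ge16$. Put

$$
r=\lfloor\sqrt M/2\rfloor,\qquad K=\lfloor N/(4r)\rfloor,\qquad b=N-rK.
$$

Then $r\le K$, $N/8\le rK\le N/4$ and $b\ge\max\{3rK,M\}$.

We prescribe an ordering of the sample magnitudes in each period of $2N$ iterations. With time measured from the start of the period, there are four classes of samples.

- *Designated* samples are at the times $3Kc+m$, for $0\le c,m<r$. These times lie in $[0,b)$.
- *Filler* samples are at $M-r^2$ other times in $[0,b)$.
- *Large* samples are at the times $b+mK+c$, for $0\le c,m<r$. These times lie in $[b,N)$.
- All remaining samples are *small*.

Require the magnitudes to increase in the order small, designated, filler, large. Among the designated samples of a period, let them increase lexicographically in $(m,c)$. Complete this to a strict ordering of all the samples up to the horizon. The selections are then constant on a nonempty open set of inputs, and Lemma 1 applies.

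For $b\le t<N$, the delay line holds the samples of $[0,t]$ and otherwise only small samples. Each large sample that arrives displaces from $A_t$ the smallest designated sample still there. Hence, for $0\le i<r$,

$$
3Kc+m\in A_{b+mK+i}\iff c>i .
$$

So $\rho(b+mK,K)\ge r-1$ for every $m<r$, in every period after the first.

The $r$ corresponding windows of length $2K$ lie within the period and cover each iteration at most twice. By Lemma 1 the period contains at least $rK(r-1)/4\ge N(r-1)/32$ operations. Dividing by $2N$ gives

$$
\mathcal C\ge\frac{r-1}{64}\ge\frac{\sqrt M-4}{128}.
$$

**Upper bound.** Now let $K=\lceil\sqrt N\rceil$. A balanced search tree maintains $A_t$ with $O(\log N)$ comparisons per iteration. At each iteration $A_t$ gains at most one element and loses at most one.

By (4), $\Gamma_{k,k-\tau}$ differs from $\Gamma_{k-1,k-1-\tau}$ by at most two products of samples available at time $k$. As in [5], we can therefore maintain these entries for $1\le\tau\le K$ with $O(K)$ operations per iteration.

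In each epoch $[a,a+K)$ we compute the errors from (5). By Lemma 5 the terms $W_a^\top X_k$ cost $O(N\log^2N)$ in all, and the sums cost $O(K^2)$. At the end of the epoch we need

$$
w_{a+K,j}-w_{a,j}=\mu\sum_{t=a}^{a+K-1}e_t\,\mathbf 1(t-j\in A_t)\,x_{t-j}.
$$

The samples that belong to every $A_t$ of the epoch contribute a single correlation, which costs $O(N\log N)$ by the FFT. At most $2K$ other samples belong to any of these sets, and each contributes $O(K)$ terms. An epoch thus costs $O(N\log^2N)$, which is $O(\sqrt N\log^2N)$ per iteration. □
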